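# DIMENSION-FREE LOCAL LEARNING ESTIMATES OVER ALL VICINITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample error of local risk regularization. For one vicinity of mass $\mathcal K$, fixed before the $m$ samples are drawn, Li, Chen and Tang obtained a bound of order $1/(\sqrt m\,\mathcal K)$. For the soft threshold vicinity function we prove a bound of order $\sqrt{\log(2/\mathcal K)/(m\mathcal K)}$ which holds for all centers and all widths simultaneously. It needs no capacity assumption and does not depend on the dimension of the input space, which may be infinite. No estimator attains a smaller order. The proof rests on a new estimate for integral operators that is uniform over a family of kernels. Examples show that no such bound holds for the hard threshold vicinity function.

*Keywords:* Local risk regularization; integral operator; uniform sample error; reproducing kernel Hilbert space.

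AMS Subject Classification: 68T05, 62G08, 60B20

## 1. Introduction

A local learning algorithm fits a function to the data near a point of interest.$^{2}$ Nearness is described by a vicinity function $k(x,x_0;\beta)$ with center $x_0$ and width $\beta$. In practice one sample serves many centers, and the width is tuned on that same sample. An error estimate should therefore hold for all vicinities at once.

Li, Chen and Tang$^{9}$ introduced local risk regularization (LRR) in a reproducing kernel Hilbert space (RKHS), and analyzed it by the integral operator method of Smale and Zhou.$^{16}$ In the notation of Sec. 2, their Theorem 4.1 states that for fixed $(x_0,\beta)$, with confidence $1-\delta$,

$$\|f_{z,x_0}-f_{x_0}\|_K\le\frac{6\kappa M\log(2/\delta)}{\sqrt m\,\mathcal K},\qquad \mathcal K=\int_Xk(x,x_0;\beta)\,d\rho_X.\tag{1.1}$$

For a fixed vicinity, LRR is a weighted regularized least squares (RLS) algorithm. The variance estimates used in later work on importance weighting$^{6,7,11}$ lead to the better order $(m\mathcal K)^{-1/2}$, still for one weight function at a time.

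Uniform estimates are known for local averages. Those of Einmahl and Mason$^{5}$ and the recent relative deviation inequality of Portier$^{13}$ reflect the small mass of a vicinity, but they involve a VC dimension, which grows with the dimension of $X$. Rademacher chaos bounds$^{18,20}$ are dimension-free and cover all Gaussian widths. They control absolute deviations, so division by $\mathcal K$ brings back the order in (1.1). The optimistic rates of Srebro, Sridharan and Tewari$^{17}$ are both relative and dimension-free, at the price of a factor $\log^{3/2}m$.

In this paper we determine the optimal uniform order. Let $X$ be a separable subset of a Hilbert space, let $k=\exp\{-\|x-x_0\|^2/\beta^2\}$, and let $\kappa\le1$. A special case of Theorem 4.1 says that, with confidence $1-\delta$,

$$\|f_{z,x_0}-f_{x_0}\|_K\le C\kappa M\sqrt{\frac{\log(2/(\delta\mathcal K))}{m\mathcal K}}\tag{1.2}$$

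for **all** $x_0\in X$ and **all** $\beta>0$ for which the square root is at most one. Here $C$ is an absolute constant. The full theorem covers every $\kappa$, every mass, every regularization parameter and a general class of vicinity functions. A minimax lower bound matches (1.2), including the logarithm.

Section 2 sets up the scheme and proves the operator estimate. Section 3 records what existing arguments give. The main theorem and a learning rate are proved in Sec. 4. Section 5 contains the lower bound and treats compactly supported vicinity functions, and Sec. 6 concludes.

## 2. The Algorithm and Operator Estimates

Let $X$ be a separable metric space, $M>0$, and $\rho$ a Borel probability measure on $Z=X\times[-M,M]$ with regression function $f_\rho$. The samples $z_i=(x_i,y_i)$, $1\le i\le m$, are drawn independently from $\rho$. Write $Ph=\int h\,d\rho$ and $P_mh=\frac1m\sum_ih(z_i)$. Throughout, $0<\delta<1$.

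Let $K$ be a Mercer kernel on $X$, that is, a continuous, symmetric, positive semi-definite kernel. Its RKHS is $\mathcal H_K$, and we assume that $\kappa^2=\sup_xK(x,x)$ is finite and positive.

A vicinity function is measurable and satisfies $0\le k(x,x_0;\beta)\le1$ and $k(x_0,x_0;\beta)=1$. We abbreviate $k=k(\cdot,x_0;\beta)$, $\mathcal K=Pk$ and $\mathcal K_z=P_mk$. The following scheme is defined whenever $\mathcal K>0$.

**Learning Scheme.** For $\lambda>0$, let

$$f_{z,x_0}=\arg\min_{f\in\mathcal H_K}\left\{\frac{P_m\big(k(y-f)^2\big)}{\mathcal K}+\lambda\|f\|_K^2\right\},\tag{2.1}$$

and let $f_{x_0}$ be the minimizer with $P$ in place of $P_m$. The functions in Ref. 9 correspond to $\lambda=1$. We put

$$g=f_{z,x_0}-f_{x_0},\qquad r=y-f_{x_0}(x).$$

**Proposition 2.1.** *With $w=\mathcal K_z/\mathcal K$, we have*

$$P_m(kg^2)+\lambda\mathcal K\|g\|_K^2=(P_m-P)(krg),\tag{2.2}$$

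$$P(kr^2)+\lambda\mathcal K\|f_{x_0}\|_K^2\le M^2\mathcal K,\tag{2.3}$$

$$\|f_{z,x_0}\|_K\le\min\left\{\frac M2\sqrt{\frac w\lambda},\ \frac{\kappa Mw}{\lambda}\right\}.\tag{2.4}$$

*The function $f_{x_0}$ satisfies (2.4) with $w=1$.*

**Proof.** For $f\in\mathcal H_K$, the normal equations are

$$P_m\big(k(y-f_{z,x_0})f\big)=\lambda\mathcal K\langle f_{z,x_0},f\rangle_K,\qquad P(krf)=\lambda\mathcal K\langle f_{x_0},f\rangle_K.$$

Subtracting them with $f=g$ gives (2.2). Comparing $f_{x_0}$ with the zero function gives (2.3). For $f=f_{z,x_0}$, the first equation reads $\lambda\mathcal K\|f\|_K^2=P_m(k(y-f)f)$. Since $(y-f)f\le\min\{M^2/4,\ \kappa M\|f\|_K\}$, we get (2.4). The same argument applies to $f_{x_0}$. □

For $A>0$ and $0<\tau\le1$, define

$$\eta_A(\tau)=A\sqrt{\frac{\log(2/(\delta\tau))}{m\tau}}.\tag{2.5}$$

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. We write $[\,\cdot\,]_n$ for the $L^n$ norm over these signs. The next lemma is a symmetrization with an offset, in the manner of Ref. 10.

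**Lemma 2.1.** *Let $\mathcal F$ be a countable class of measurable functions from $Z$ to $[-1,1]$, and put*

$$S_\tau=\sup_{h\in\mathcal F}\frac{\big|\frac1m\sum_i\varepsilon_ih(z_i)^2\big|}{P_mh^2+\tau}.$$

*Suppose that, for every sample,*

$$[S_\tau]_n\le B\sqrt{\frac n{m\tau}}\qquad\text{whenever }0<\tau\le1,\ n\ge2\log(2/\tau).\tag{2.6}$$

*Let $A=40B$. Then with confidence $1-\delta$,*

$$|(P_m-P)h^2|\le\eta_A(\tau)(Ph^2+\tau)$$

*for all $h\in\mathcal F$ and all $\tau\in(0,1]$ with $\eta_A(\tau)\le1$.*

**Proof.** Fix $\tau$, and set $n=3\log(2/(\delta\tau))$ and $\theta=\eta_A(\tau)/8$. Then $\theta\ge e[S_\tau]_n$. Consider

$$V=\sup_h\Big(|(P_m-P)h^2|-\theta(P_mh^2+Ph^2+2\tau)\Big)_+.$$

This is convex in $(Ph^2)_h$. By Jensen's inequality, its expectation does not decrease if $P$ is replaced by the empirical measure $P_m'$ of an independent sample. Exchanging $z_i$ and $z_i'$ at random preserves both the joint law and $P_m+P_m'$. Since $P_mh^2+\tau\le2$, it follows that

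$$\begin{aligned}EV&\le2E\sup_h\Big(\Big|\frac1m\sum_i\varepsilon_ih(z_i)^2\Big|-\theta(P_mh^2+\tau)\Big)_+\\&\le4E(S_\tau-\theta)_+\le4\theta E(S_\tau/\theta)^n\le4\theta e^{-n}.\end{aligned}$$

Hence $V>\theta\tau$ has probability at most $4e^{-n}/\tau\le\delta\tau/2$. With confidence $1-\delta$, we therefore have $V\le\theta\tau$ for all $\tau=2^{-j}$, $j\ge0$.

For general $\tau$, use the dyadic number $\tau'\in(\tau/2,\tau]$, which satisfies $\eta_A(\tau')\le2\eta_A(\tau)$. With $\triangle=|(P_m-P)h^2|$ we obtain

$$\triangle\le\tfrac14\eta_A(\tau)(\triangle+2Ph^2+3\tau).$$

This gives the claim when $\eta_A(\tau)\le1$. □

Let $d$ be a positive integer. We say that a family $\mathcal Q$ of Mercer kernels on $Z$ has *order $d$* if the following two conditions hold.

(a) For each $z$, the value $Q(z,z)$ is at most one and is the same for all $Q\in\mathcal Q$.

(b) For every sample and every integer $j\ge0$, there is a $2^{-j}$-net $\mathcal Q_j\subset\mathcal Q$ with at most $2^{d(j+1)}$ members for the distance

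$$\operatorname{dist}(Q,Q')=\Big(\frac1{m^2}\sum_{i,l}\big(Q(z_i,z_l)-Q'(z_i,z_l)\big)^2\Big)^{1/2}.$$

**Theorem 2.1.** *Let $\mathcal Q$ be a countable family of order $d$, and let $A=520\sqrt d$. With confidence $1-\delta$,*

$$|(P_m-P)h^2|\le\eta_A(\tau)\big(Ph^2+\tau\|h\|_Q^2\big)\tag{2.7}$$

*for all $Q\in\mathcal Q$, all $h\in\mathcal H_Q$ and all $\tau\in(0,1]$ with $\eta_A(\tau)\le1$.*

In terms of the integral operator $L_Q$ on $\mathcal H_Q$ and its empirical version $L_{Q,z}$, (2.7) says that

$$\sup_{Q\in\mathcal Q}\big\|(L_Q+\tau)^{-1/2}(L_{Q,z}-L_Q)(L_Q+\tau)^{-1/2}\big\|\le\eta_A(\tau).$$

For one kernel, this order follows from the operator Bernstein inequality.$^{12}$ The theorem shows that a whole family of bounded order costs only a constant factor.

We use two known inequalities. The first is the noncommutative Khintchine inequality,$^{3}$ whose application to sums of rank-one matrices goes back to Rudelson.$^{14}$ For symmetric matrices $B_i$ and integers $j\ge1$,

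$$E\operatorname{tr}\Big(\sum_i\varepsilon_iB_i\Big)^{2j}\le(2j-1)!!\,\operatorname{tr}\Big(\sum_iB_i^2\Big)^j.$$

The second is hypercontractivity (Ref. 4, Sec. 3.2). If $\xi$ is a homogeneous multilinear polynomial of degree $j$ in the signs, with coefficients in a Hilbert space, then $[\|\xi\|]_s\le(s-1)^{j/2}[\|\xi\|]_2$ for $s\ge2$.

**Proof of Theorem 2.1.** Each $\mathcal H_Q$ is separable. Let $\mathcal F$ be the union of countable dense subsets of their unit balls. By Lemma 2.1, density and homogeneity, it suffices to prove (2.6) with $B=13\sqrt d$. Fix the sample, $\tau$ and $n$, and put

$$N=1/\tau,\qquad b=N/m,\qquad p=\lceil n\rceil,\qquad q=2d,\qquad s=6d.$$

Then $2\le p\le2n$. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

*Step 1. Reduction to a trace.* Let $G$ be a positive semi-definite $m\times m$ matrix with diagonal entries at most $b$. Let $D=\operatorname{diag}(\varepsilon_i)$, and define

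$$R=G(I+G)^{-1},\qquad T=R^{1/2}DR^{1/2},\qquad Y(G)=\operatorname{tr}T^{2p}=\operatorname{tr}(DR)^{2p}.$$

We apply this to $G=G_Q=(Q(z_i,z_l)/(m\tau))_{i,l}$. If $\|h\|_Q\le1$, then $m^{-1/2}(h(z_i))_i=\sqrt\tau\,G^{1/2}c$ for some vector $c$ with $|c|\le1$. This equals $R^{1/2}c'$, where $c'=\sqrt\tau(I+G)^{1/2}c$ satisfies $|c'|^2\le P_mh^2+\tau$. Thus $\frac1m\sum_i\varepsilon_ih(z_i)^2=\langle Tc',c'\rangle$, and

$$S_\tau^{2p}\le\sup_QY(G_Q).\tag{2.8}$$

*Step 2. One matrix.* Let $a_i$ be the columns of $R^{1/2}$. Then

$$T=\sum_i\varepsilon_ia_ia_i^{\top},\qquad|a_i|^2=R_{ii}\le b,\qquad0\preceq R\preceq I,\qquad\operatorname{tr}R\le N.$$

We have $\sum_i(a_ia_i^\top)^2\preceq bR$ and $(2j-1)!!\le j^j$. The Khintchine inequality therefore gives $E_\varepsilon\|T\|^{2j}\le N(jb)^j$. Taking $j=\nu s/2$ for an integer $1\le\nu\le2p$, and using hypercontractivity for $\|T\|_F$, we obtain

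$$[\|T\|^\nu]_s\le N(spb)^{\nu/2},\qquad[\|T\|_F]_s\le\sqrt{sbN}.\tag{2.9}$$

Since $Y\le\|T\|_F^2\|T\|^{2p-2}$ and $s=3q$, Hölder's inequality yields $[Y(G)]_q\le N^2(spb)^p$.

*Step 3. Increments.* Let $H=G_{Q'}-G_Q$. It has zero diagonal by (a), and $\|H\|_F=N\operatorname{dist}(Q,Q')$. Step 2 applies to every matrix $G=G_Q+tH$ with $0\le t\le1$. Differentiation in $t$ gives

$$\dot R=(I-R)H(I-R),\qquad\dot Y=2p\operatorname{tr}(WT^{2p-2}),$$

where

$$W=R^{1/2}D\dot RDR^{1/2}=\sum_{i,l}\varepsilon_i\varepsilon_l\dot R_{il}\,a_ia_l^\top.$$

The terms with $i\ne l$ form a homogeneous polynomial of degree two. Its expected squared Frobenius norm is at most $2b^2\|\dot R\|_F^2\le2b^2\|H\|_F^2$.

For the terms with $i=l$, write $\dot R=H-RH-(I-R)HR$. Because $H_{ii}=0$, the Cauchy–Schwarz inequality gives

$$\sum_i|\dot R_{ii}|\le2\|R\|_F\|H\|_F\le2\sqrt N\|H\|_F.$$

Combining the two parts and using hypercontractivity,

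$$[\|W\|_F]_s\le\big(\sqrt2(s-1)+2\sqrt N\big)b\|H\|_F\le2sb\sqrt N\|H\|_F.$$

Now $|\dot Y|\le2p\|W\|_F\|T\|_F\|T\|^{2p-3}$. By (2.9) and Hölder's inequality,

$$[\dot Y]_q\le4p^{-1/2}N^2(spb)^p\|H\|_F.$$

Integrating over $t$ and using $p\ge2$, we arrive at

$$[Y(G_Q)-Y(G_{Q'})]_q\le3N^3(spb)^p\operatorname{dist}(Q,Q').\tag{2.10}$$

*Step 4. Chaining.* Link each member of $\mathcal Q_j$ to a member of $\mathcal Q_{j-1}$ at distance at most $2^{1-j}$. The $L^q$ norm of a maximum over $\mathcal Q_j$ is at most $|\mathcal Q_j|^{1/q}\le2^{(j+1)/2}$ times the largest individual norm. Since $Y$ is continuous in $G$, Step 2 and (2.10) give

$$\Big[\sup_QY(G_Q)\Big]_q\le\Big(\sqrt2+3\sum_{j\ge1}2^{(j+1)/2}2^{1-j}\Big)N^3(spb)^p\le23N^3(spb)^p.$$

Finally, $23N^3\le(2N)^5$ and $p\ge2\log(2N)$. By (2.8),

$$[S_\tau]_n\le[S_\tau]_{2pq}\le e^{5/4}\sqrt{spb}\le13\sqrt{dnb}.$$

This is (2.6) with $B=13\sqrt d$. □

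We call a vicinity function *admissible* if it is continuous, nondecreasing in $\beta$, and $\sqrt{k(\cdot,\cdot;\beta)}$ is a Mercer kernel for each $\beta$. By Schoenberg's theorem,$^{15}$ a completely monotone function of $\|x-x_0\|^2$ is positive semi-definite on every Hilbert space. So on separable subsets of a Hilbert space the functions

$$\exp\{-(\|x-x_0\|/\beta)^\alpha\}\quad(0<\alpha\le2),\qquad(1+\|x-x_0\|^2/\beta^2)^{-\alpha}\quad(\alpha>0)$$

are admissible. The first of these with $\alpha=2$ is the soft threshold of Ref. 9.

Let $\mathcal H_0$, with norm $\|\cdot\|_0$, be the RKHS on $Z$ of the kernel

$$Q_0(z,z')=\frac13\Big(1+\frac{yy'}{M^2}+\frac{K(x,x')}{\kappa^2}\Big).$$

By the rule for sums of kernels,$^{1}$

$$\|c+c'y+f\|_0^2\le3\big(c^2+c'^2M^2+\kappa^2\|f\|_K^2\big),\qquad c,c'\in\mathbb R,\ f\in\mathcal H_K.\tag{2.11}$$

**Proposition 2.2.** *Let $k$ be admissible and $A=750$. With confidence $1-\delta$,*

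$$|(P_m-P)(kv^2)|\le\eta_A(\tau)\big(P(kv^2)+\tau\|v\|_0^2\big)\tag{2.12}$$

*for all $x_0\in X$, $\beta>0$, $v\in\mathcal H_0$ and $\tau\in(0,1]$ with $\eta_A(\tau)\le1$.*

**Proof.** The products $Q_\beta(z,z')=\sqrt{k(x,x';\beta)}\,Q_0(z,z')$, with $\beta$ rational, are Mercer kernels satisfying (a). Put

$$F(\beta)=\frac1{m^2}\sum_{i,l}\sqrt{k(x_i,x_l;\beta)}\in[0,1].$$

Each summand is nondecreasing with values in $[0,1]$, and $|Q_0|\le1$. Hence $\operatorname{dist}(Q_\beta,Q_{\beta'})^2\le|F(\beta)-F(\beta')|$. Divide $[0,1]$ into $4^j$ equal intervals and choose one $\beta$ from each nonempty preimage. This gives a $2^{-j}$-net, so the family has order $2$.

The function $\sqrt{k(\cdot,x_0;\beta)}$ has norm one in the RKHS of $\sqrt{k(\cdot,\cdot;\beta)}$. By the rule for products of kernels,$^{1}$ $h=\sqrt k\,v$ satisfies $\|h\|_{Q_\beta}\le\|v\|_0$ for every center $x_0$. Since $520\sqrt2<750$, Theorem 2.1 gives (2.12) for rational $\beta$. Dominated convergence extends it to all $\beta$. □

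## 3. The Relationship between LRR and Weighted RLS

For fixed $(x_0,\beta)$, the scheme (2.1) is RLS with the weight $k/\mathcal K$. Both the supremum and the second moment of this weight are at most $1/\mathcal K$. Keeping the second moment in the proof of (1.1), as is customary for importance weights,$^{7,11}$ gives the following benchmark. We do not regard it as new.

**Proposition 3.1.** *Let $\lambda=1$, fix any vicinity, and put $u_0=\log(2/\delta)/(m\mathcal K)$. With confidence $1-\delta$,*

$$\|f_{z,x_0}-f_{x_0}\|_K\le\kappa M\big((1+\sqrt2)\sqrt{u_0}+3u_0\big).\tag{3.1}$$

**Proof.** The Bennett inequality of Ref. 16 states that a Hilbert space valued variable with $\|\xi\|\le\widetilde M$ satisfies, with confidence $1-\delta$,

$$\|(P_m-P)\xi\|\le\frac{2\widetilde M\log(2/\delta)}m+\sqrt{\frac{2P\|\xi\|^2\log(2/\delta)}m}.$$

For $\xi=krK(x,\cdot)$, Proposition 2.1 gives

$$\|\xi\|_K\le\kappa M(1+\kappa/2),\qquad P\|\xi\|_K^2\le\kappa^2M^2\mathcal K,\qquad\mathcal K\|g\|_K\le\|(P_m-P)\xi\|_K.$$

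Thus $\|g\|_K\le\kappa M(\sqrt{2u_0}+2u_0+\kappa u_0)$. This proves (3.1) if $\kappa\le1$ or $\kappa\sqrt{u_0}\le1$.

In the remaining case, apply the inequality to $\xi=k$ instead. It gives $w\le(1+\sqrt{2u_0})^2$. By (2.4), $\|g\|_K\le M(1+\sqrt{u_0/2})\le2\kappa M\sqrt{u_0}$. □

The bound (3.1) is always smaller than (1.1). Neither applies when the vicinity is selected from the data, and Theorem 5.1 will show that (3.1) cannot hold for all vicinities at once, even with larger constants.

Two ingredients of Sec. 2 supply the uniformity. The factorization $kv^2=(\sqrt k\,v)^2$ handles all centers by one operator. Combined with Refs. 17 and 20, it would lead to a version of (2.12) carrying $\log^{3/2}m$. Chaining the trace $Y(G)$ handles all widths with no factor that grows with $m$.

The case $v=1$, $\tau=\mathcal K$ of (2.12) is a statement about kernel density estimates:

$$|\mathcal K_z/\mathcal K-1|\le4\eta_A(\mathcal K)\qquad\text{for all }(x_0,\beta)\text{ with }\eta_A(\mathcal K)\le1.$$

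For admissible kernels, this is a relative deviation bound like that of Ref. 13, with the logarithm of the shatter coefficient replaced by $\log(2/\mathcal K)$ in every dimension.

## 4. Error Analysis

We now bound the sample error for all choices of the parameters on a single event. Put

$$\Lambda=\max\Big\{1,\frac{\kappa^2}\lambda\Big\},\qquad u=\frac{A^2}{m\mathcal K}\log\Big(\frac2\delta\min\Big\{m,\frac\Lambda{\mathcal K}\Big\}\Big).$$

**Theorem 4.1.** *Let $k$ be admissible and $A=750$. With confidence $1-\delta$, simultaneously for all $\lambda>0$ and all $x_0\in X$, $\beta>0$ with $\mathcal K>0$,*

$$\|f_{z,x_0}-f_{x_0}\|_K\le\frac{\kappa M}\lambda\big(18\sqrt u+640u\big).\tag{4.1}$$

*On the same event, whenever $\Lambda u\le1/64$,*

$$\int_X(f_{z,x_0}-f_{x_0})^2\frac k{\mathcal K}\,d\rho_X+\lambda\|f_{z,x_0}-f_{x_0}\|_K^2\le\frac{100\kappa^2M^2u}\lambda.\tag{4.2}$$

**Proof.** We work on the event of Proposition 2.2. The argument is deterministic and uses only (2.12) and $A\ge2$. Note that $\mathcal Ku\ge A^2(\log2)/m\ge1/m$.

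*Case 1: $\Lambda u\le1/64$.* Here $\Lambda/\mathcal K\le m\Lambda u<m$. So $\tau=\mathcal K/\Lambda$ satisfies

$$\eta:=\eta_A(\tau)=\sqrt{\Lambda u}\le1/8.$$

The form $\Gamma(v)=P(kv^2)+\tau\|v\|_0^2$ is the square of a Hilbert norm. By polarization, (2.12) implies

$$|(P_m-P)(kvv')|\le\eta\sqrt{\Gamma(v)\Gamma(v')},\qquad v,v'\in\mathcal H_0.\tag{4.3}$$

Let $\triangle^2=P(kg^2)+\lambda\mathcal K\|g\|_K^2$ and $\gamma=\min\{1,\kappa^2/\lambda\}$. Then $\gamma\Lambda=\kappa^2/\lambda$, $\tau\le\mathcal K$ and $\tau\kappa^2=\gamma\lambda\mathcal K$. From (2.11) and (2.3),

$$\Gamma(r)\le P(kr^2)+3M^2\mathcal K+3\lambda\mathcal K\|f_{x_0}\|_K^2\le6M^2\mathcal K.$$

Also $P(kg^2)\le\min\{\triangle^2,\ \kappa^2\mathcal K\|g\|_K^2\}\le\gamma\triangle^2$, and so

$$\Gamma(g)\le\gamma\triangle^2+3\gamma\lambda\mathcal K\|g\|_K^2\le4\gamma\triangle^2.$$

Now (2.2) and (4.3) give

$$\triangle^2=(P_m-P)(krg)-(P_m-P)(kg^2)\le\eta M\sqrt{24\gamma\mathcal K}\,\triangle+\tfrac12\triangle^2.$$

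Therefore $\triangle^2/\mathcal K\le96\eta^2\gamma M^2=96\kappa^2M^2u/\lambda$. This proves (4.2), and (4.1) follows from it.

*Case 2: $\Lambda u>1/64$.* Put $t=\mathcal K\max\{1,u\}$, so that $1/t\le\min\{m,\Lambda/\mathcal K\}$. If $t\le1$, then $\eta_A(t)^2\le\mathcal Ku/t\le1$, and (2.12) with $v=1$ gives $\mathcal K_z\le2\mathcal K+3t\le5t$. If $t>1$, the bound $\mathcal K_z\le5t$ is trivial. Hence

$$\max\{1,w\}\le5\max\{1,u\}\le320\Lambda u.$$

Apply (2.4) to both $f_{z,x_0}$ and $f_{x_0}$. If $\Lambda=1$, its second bound gives $\|g\|_K\le640\kappa Mu/\lambda$. If $\Lambda=\kappa^2/\lambda$, its first bound gives

$$\|g\|_K\le M\sqrt{320\Lambda u/\lambda}\le18\kappa M\sqrt u/\lambda.$$

So (4.1) holds in this case as well. □

For $\lambda=1$ and $\kappa\le1$, (4.1) gives (1.2). It also implies (1.1) up to an absolute constant for every $m$ and $\mathcal K$, because $\mathcal K\log(1/\mathcal K)\le1$ and $\log m\le\sqrt m$. For fixed $\delta$, (1.2) is smaller than (1.1) by a factor of order $\sqrt{\mathcal K\log(2/\mathcal K)}$. Our numerical constants are large, and (3.1) is preferable if only one prescribed vicinity matters.

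The scheme (2.1) contains the unknown number $\mathcal K$. Uniformity in $\lambda$ lets us replace it by $\mathcal K_z$. This gives a learning rate with explicit dependence on $x_0$ and $\beta$, a question raised in Ref. 9.

**Corollary 4.1.** *Let $k$ be admissible, $\kappa\le1$ and $f_\rho\in\mathcal H_K$. For $\mathcal K_z>0$ define*

$$\mu=A\sqrt{\frac{\log(2m/\delta)}{m\mathcal K_z}},\qquad\tilde f=\arg\min_{f\in\mathcal H_K}\left\{\frac{P_m(k(y-f)^2)}{\mathcal K_z}+\mu\|f\|_K^2\right\}.$$

*With confidence $1-\delta$, for all $(x_0,\beta)$ with $\mu\le1/256$,*

$$\int_X(\tilde f-f_\rho)^2\frac k{\mathcal K}\,d\rho_X\le\big(800M^2+4\|f_\rho\|_K^2\big)\mu.$$

**Proof.** Work on the same event. The number $t=64\mu^2\mathcal K_z$ lies in $[1/m,\mathcal K_z]$ and satisfies $\eta_A(t)\le1/8$. By (2.12), $|\mathcal K_z-\mathcal K|\le(\mathcal K+3\mathcal K_z)/8$. Hence $\mathcal K>0$ and $1/2\le w\le2$.

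Now $\tilde f=f_{z,x_0}$ for $\lambda=\mu w\in[\mu/2,2\mu]$. For this $\lambda$ we have $u\le2\mu^2$ and $\Lambda u\le4\mu\le1/64$. So (4.2) gives $P(kg^2)/\mathcal K\le400M^2\mu$. Comparing $f_{x_0}$ with $f_\rho$ in the population problem gives

$$P\big(k(f_{x_0}-f_\rho)^2\big)/\mathcal K\le\lambda\|f_\rho\|_K^2\le2\mu\|f_\rho\|_K^2.$$

The claim follows from $(\tilde f-f_\rho)^2\le2g^2+2(f_{x_0}-f_\rho)^2$. □

## 5. Examples

We test Theorem 4.1 on explicit problems. The first shows that its order is optimal, and the second shows how it depends on the shape of the vicinity function.

### 5.1. *Optimality for the soft threshold vicinity function*

The lower bound already holds on the real line. Its proof uses the standard reduction to testing.$^{19}$

**Theorem 5.1.** *Let $k$ be the soft threshold and $\lambda=\beta=1$. Let $\kappa,M>0$, $J\in\mathbb N$, $\delta\le1/8$ and $m\ge\Lambda J\log(J/\delta)$. There are a finite set $X\subset\mathbb R$, a Mercer kernel with $\sup_xK(x,x)=\kappa^2$, centers $t_1,\dots,t_J$ and measures $\rho_0,\dots,\rho_J$ with the following properties. Under each measure, every $t_i$ has $1/(2J)\le\mathcal K\le2/J$. For any estimators $\hat f_1,\dots,\hat f_J$, under at least one of the measures,*

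$$\max_i\|\hat f_i-f_{t_i}\|_K>\frac{\kappa M}{60}\sqrt{\frac{J\log(J/\delta)}m}\tag{5.1}$$

*with probability greater than $\delta$.*

**Proof.** For large $L$, let $X$ consist of the points $t_i=iL$ and $t_i'=iL+1/L$, $1\le i\le J$. Put $\kappa_0=\min\{1,\kappa\}$, so that $\kappa_0\sqrt\Lambda=\kappa$. Let $K(x,x')=\varphi(x)\varphi(x')$, where $\varphi(t_i)=\kappa_0$ and $\varphi(t_i')=\kappa$. Then $\|c\varphi\|_K=|c|$. Set

$$\zeta=\sqrt{\Lambda J\log(J/\delta)/m}\le1,\qquad\pi_0=\frac1{4\Lambda},\qquad\pi_1=(1+\zeta)\pi_0.$$

The measure $\rho_j$ gives mass $(1-\pi)/J$ to $(t_i,M)$ and mass $\pi/J$ to $(t_i',0)$. Here $\pi=\pi_1$ if $i=j$, and $\pi=\pi_0$ otherwise.

As $L\to\infty$, the vicinity function centered at $t_i$ tends to the indicator of $\{t_i,t_i'\}$. Thus $\mathcal K\to1/J$, and the coefficient of $\varphi$ in $f_{t_i}$ tends to

$$c(\pi)=\frac{M\kappa_0(1-\pi)}{1+\kappa_0^2+\pi(\kappa^2-\kappa_0^2)}.$$

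On $[\pi_0,\pi_1]$ the denominator is at most $5/2$. So $-c'(\pi)\ge\frac4{25}M\kappa_0(1+\kappa^2)$, and $c(\pi_0)-c(\pi_1)\ge M\kappa_0\zeta/25$. Fix $L$ so large that the bounds on $\mathcal K$ hold and the targets of any two measures differ by more than $M\kappa_0\zeta/30$ at some center.

Let $\Omega_j$ be the event that (5.1) fails for the targets of $\rho_j$. The threshold in (5.1) equals $M\kappa_0\zeta/60$, so these events are disjoint. Suppose that $\rho_j^m(\Omega_j)\ge1-\delta$ for all $j$. Then $\rho_0^m(\Omega_j)\le\delta/J$ for some $j\ge1$. The data processing inequality for the Kullback–Leibler divergence gives

$$\operatorname{KL}(\rho_j^m\|\rho_0^m)\ge(1-\delta)\log(J/\delta)-\log2>\tfrac13\log(J/\delta).$$

On the other hand, bounding the divergence of one sample by the $\chi^2$ divergence,

$$\operatorname{KL}(\rho_j^m\|\rho_0^m)\le\frac mJ\cdot\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac{m\zeta^2}{3J\Lambda}=\tfrac13\log(J/\delta).$$

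This is a contradiction. □

Thus for $\lambda=1$, in this range of $m$ and $\delta$, (4.1) is minimax optimal up to an absolute constant whenever $\kappa\le1/(\delta\mathcal K)$. This includes all normalized kernels. For larger $\kappa$ the two bounds differ only by the factor $\Lambda$ inside the logarithm.

### 5.2. *Behavior for compactly supported vicinity functions*

Let $X$ be a separable subset of a Hilbert space, and consider

$$k(x,x_0;\beta)=\big(1-\|x-x_0\|^2/\beta^2\big)_+^\alpha,\qquad\alpha\ge0.$$

For $\alpha=0$ we mean the indicator of the open ball, which is the hard threshold of Ref. 9 after rescaling $\beta$. The values $\alpha=1$ and $\alpha=2$ give the Epanechnikov and biweight functions.

**Theorem 5.2.** (i) *If $\alpha\ge2$, the conclusions of Theorem 4.1 hold with $A=C_\alpha\log^{3/2}(2m)$, where $C_\alpha$ depends only on $\alpha$.*

(ii) *Let $0\le\alpha<2$, $K\equiv1$, $\lambda=1$ and $\beta=\sqrt2$, and let $X$ be the closed unit ball of $\mathbb R^{160m}$. There is a measure $\rho$ such that, with probability at least $3/4$, some $x_0\in X$ satisfies*

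$$m\mathcal K\ge m^{1-\alpha/2}/32\qquad\text{and}\qquad\|f_{z,x_0}-f_{x_0}\|_K\ge M/4.$$

**Proof.** (i) We verify (2.6) by the covering method of Ref. 17. The constant $C_\alpha$ may change from line to line. Let $\mathcal F$ consist of the functions $\sqrt k\,v$, with $(x_0,\beta,v)$ in a countable dense subset of $X\times(0,\infty)\times\{\|v\|_0\le1\}$. Let $\mathcal N(\zeta)$ be its covering number in the maximum norm on the sample. We claim that

$$\log\mathcal N(\zeta)\le C_\alpha\zeta^{-2}\log(2m),\qquad0<\zeta\le1.\tag{5.2}$$

We use the following case of the dual Sudakov inequality (Ref. 8, Sec. 3.3). For vectors $\xi_1,\dots,\xi_m$ of norm at most $2$ in a Hilbert space, the unit ball has a $\zeta$-net of size at most $\exp\{C\zeta^{-2}\log(2m)\}$ in the seminorm $\max_l|\langle\xi_l,\cdot\rangle|$. Taking $\xi_l=Q_0(z_l,\cdot)$ covers the factor $v$.

If $k$ does not vanish on the whole sample, choose $i$ with $\|x_i-x_0\|<\beta$, and put

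$$a=\frac{x_0-x_i}\beta,\qquad\xi_l=\frac{x_l-x_i}{\max\{\beta,\|x_l-x_i\|/2\}}.$$

Then $\|a\|<1$, $\|\xi_l\|\le2$, and

$$\sqrt{k(x_l,x_0;\beta)}=\big(1-\|\xi_l\|^2+2\langle\xi_l,a\rangle-\|a\|^2\big)_+^{\alpha/2}.$$

Indeed, both sides vanish when $\|x_l-x_i\|>2\beta$, and otherwise $\xi_l-a=(x_l-x_0)/\beta$.

There are $m$ choices of $i$. For fixed $i$, each $\xi_l$ has a fixed direction and a length that is monotone in $\beta$. By discretizing $\sum_l\|\xi_l\|\in[0,2m]$, we find $\lceil2m/\zeta\rceil$ values of $\beta$ that approximate all the $\xi_l$ within $\zeta$. For each of these, cover $(\langle\xi_l,a\rangle)_l$ by the dual Sudakov inequality and $\|a\|^2$ by $\lceil1/\zeta\rceil$ intervals. The function $(1-t)_+^{\alpha/2}$ is Lipschitz for $t\ge0$, and both $\sqrt k$ and $v$ are bounded by one. This proves (5.2).

Let $\mathcal F_t=\{h\in\mathcal F:P_mh^2\le t\}$. For $h,h'\in\mathcal F_t$,

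$$\big(P_m(h^2-h'^2)^2\big)^{1/2}\le2\sqrt t\,\max_i|h(z_i)-h'(z_i)|.$$

Put $U_t=\sup_{h\in\mathcal F_t}|\frac1m\sum_i\varepsilon_ih(z_i)^2|$, with $U_t=0$ if $\mathcal F_t$ is empty. Dudley's entropy bound, in its truncated form,$^{17}$ gives

$$[U_t]_1\le C\sqrt{\frac tm}\Big(1+\int_{m^{-1/2}}^1\sqrt{\log\mathcal N(\zeta/2)}\,d\zeta\Big)\le C_\alpha\sqrt{\frac tm}\log^{3/2}(2m).$$

The Khintchine–Kahane inequality$^{8}$ gives $[U_t]_n\le C\sqrt n\,[U_t]_1$. Moreover,

$$S_\tau\le\sum_{j\ge0}\frac{U_{2^j\tau}}{2^{j-1}\tau}.$$

Summing the geometric series proves (2.6) with $B=C_\alpha\log^{3/2}(2m)$. Lemma 2.1, continuity and homogeneity yield (2.12) with $A=40B$, which we may take to be at least $2$. The proof of Theorem 4.1 now applies unchanged.

(ii) Put $\omega=m^{-\alpha/2}$, and let $e_i$ be the standard basis vectors. Give mass $\omega/8$ to $(x,y)=(0,0)$, and spread the remaining mass equally over the points $(e_i,M)$. By Markov's inequality, with probability at least $3/4$ the fraction $\hat\pi$ of samples at the origin is at most $\omega/2$.

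Choose a set $I$ of exactly $m$ indices containing those of all sampled basis vectors, and let $x_0=m^{-1/2}\sum_{i\in I}e_i$. Then $k(e_i)=\omega$ for $i\in I$, $k(e_i)=0$ for $i\notin I$, and $k(0)=2^{-\alpha}$. Hence

$$\omega/32\le\mathcal K\le\omega/4,\qquad P(ky)\le M\omega/160.$$

Both minimizers are constants, and

$$f_{x_0}=\frac{P(ky)}{2\mathcal K}\le\frac M{10},\qquad f_{z,x_0}=\frac{M\omega(1-\hat\pi)}{\omega(1-\hat\pi)+2^{-\alpha}\hat\pi+\mathcal K}\ge\frac{2M}5.$$

Their difference exceeds $M/4$. □

In part (ii), $m\mathcal K$ grows like a power of $m$ while the error stays bounded away from zero. So within this family, a uniform dimension-free bound of order $(m\mathcal K)^{-1/2}$, up to logarithms, holds exactly when $\alpha\ge2$. The experiments in Ref. 9 favored the soft threshold over the hard one, and Theorems 4.1 and 5.2 separate the two in the worst case.

## 6. Conclusions

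For admissible vicinity functions, the sample error of LRR is controlled by the local sample size $m\mathcal K$ for all centers, widths and regularization parameters at once, in any dimension. For the soft threshold with a normalized kernel and $\lambda=1$, the price of this uniformity is the replacement of $\log(2/\delta)$ by $\log(2/(\delta\mathcal K))$, and no estimator can avoid it. Compactly supported vicinity functions of power type behave in the same way, up to logarithms, precisely when they vanish at least quadratically at the boundary. We have not determined whether $\Lambda$ is needed inside the logarithm in Theorem 4.1, or whether the extra logarithms in Theorem 5.2(i) can be removed.
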